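# Backpropagation Convergence Via Summable Increments of the Squared Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A short direct proof is given of the Mangasarian–Solodov theorem on online backpropagation (BP): the errors converge, their gradients tend to zero, and every accumulation point is stationary. The usual proofs show that the gradients vanish along a subsequence and then exclude oscillation by contradiction. That argument is replaced here by one inequality, which shows that the squared gradient norm has summable increments. The proof is self-contained and uses no second derivatives. It treats serial BP, parallel BP, momentum and weight decay together.

## 1 INTRODUCTION

Training a neural network on $N$ examples leads to the problem

$$\min_{x\in\Re^n} f(x):=\sum_{j=1}^N f_j(x), \tag{1}$$

where $x$ collects the weights and thresholds, and the continuously differentiable function $f_j$ is the error on example $j$. Online BP (Rumelhart, Hinton & Williams, 1986) moves along one $-\nabla f_j$ at a time, so it need not decrease $f$. Nevertheless, for suitable diminishing learning rates $\eta_i$, the values $f(x^i)$ at the ends of the epochs converge and the gradients $g^i:=\nabla f(x^i)$ tend to zero. This is the main theorem of (Mangasarian & Solodov, 1994a), whose proof is deferred to (Mangasarian & Solodov, 1994b).

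The deterministic proofs known to us have three stages. First, an epoch is written as a gradient step with a small error. Second, a descent estimate gives convergence of $f(x^i)$ and of $\sum_i\eta_i\|g^i\|^2$. By itself this yields only $\liminf\|g^i\|=0$.

The third stage is a *crossing argument*. One supposes that $\limsup\|g^i\|>0$, fixes two levels, and extracts interlaced subsequences at which $\|g^i\|$ passes between them. One then shows that the learning rates summed over a passage tend to zero, bounds the distance travelled during it, and contradicts Lipschitz continuity. See (Bertsekas & Tsitsiklis, 2000, Proposition 1), (Li & Milzarek, 2022, Theorem 2.1) and (Li, Milzarek & Qiu, 2023, Proposition 3.3). This stage is often placed in a separate lemma on sequences (Alber, Iusem & Solodov, 1998; Mairal, 2013; Orabona, 2020), whose proof then does the same work. The route through such a lemma is the simplest earlier one we know, and it remains in use (Mukherjee & Liu, 2026).

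We keep the first two stages, which are standard, and remove the crossing argument. If $s^i:=x^{i+1}-x^i$ and $L$ is a Lipschitz constant of $\nabla f$, then

$$\big|\,\|g^{i+1}\|^2-\|g^i\|^2\,\big|\le 2L\|g^i\|\,\|s^i\|+L^2\|s^i\|^2. \tag{2}$$

The first two stages already make the right side summable. Thus $\|g^i\|^2$ has a limit, which can only be zero. No levels, subsequences or estimates over blocks of epochs are needed.

The plan of proving that the squared gradient norm converges is not new. The closest earlier work is (Bottou, 1998), which follows this plan for stochastic gradients. It assumes a three times differentiable cost, expands $\|\nabla f\|^2$ to second order and applies the quasi-martingale convergence theorem. A version in expectation (Bottou, Curtis & Nocedal, 2018, Corollary 4.12) requires $\nabla^2 f\,\nabla f$ to be Lipschitz continuous. Li and Milzarek (2022) remove that requirement by means of a crossing argument. There is also a classical continuous analogue: $u(t)\to0$ if $u$ and $u'$ are square integrable (Desoer & Vidyasagar, 1975; see also Tao, 1997; Farkas & Wegner, 2016).

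Our contribution is the observation that BP needs neither the expansion nor the extra smoothness. An epoch differs from a gradient step by an absolutely summable error, so there is no noise to cancel and the crude bound (2) suffices. We have not seen the theorem proved in this way. Section 2 states it, and Section 3 contains the whole proof.

## 2 CONVERGENCE OF SERIAL AND PARALLEL BACKPROPAGATION

The notation follows (Mangasarian & Solodov, 1994a).

$x^i$ : The major iterate at the start of epoch $i=0,1,\dots$

$z^{i,j}$ : The $j$-th minor iterate of epoch $i$, reached by the step $\Delta z^{i,j}$.

$m(j)$ : The example used at $z^{i,j}$. Each example is used once per epoch, in an arbitrary order that may depend on $i$.

$\eta_i,\ \alpha_i$ : The learning and momentum rates, with $0<\eta_i<1$ and $0\le\alpha_i<1$.

$O(t_i)$ : A number or vector of Euclidean norm at most $Ct_i$ for all large $i$, with $C$ independent of $i$.

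Stopping tests are omitted, since the theorem concerns infinite sequences.

**Algorithm 2.1. *Serial BP with Momentum.*** *Choose $x^0\in\Re^n$. In epoch $i$, put $z^{i,1}=x^i$ and $\Delta z^{i,1}=0$, and for $j=1,\dots,N$ let*

$$\Delta z^{i,j+1}=-\eta_i\nabla f_{m(j)}(z^{i,j})+\alpha_i\Delta z^{i,j},\qquad z^{i,j+1}=z^{i,j}+\Delta z^{i,j+1}. \tag{3}$$

*Then put $x^{i+1}=z^{i,N+1}$.*

**Remark 2.1.** Plain BP is the case $\alpha_i=0$. For weight decay, add $(\lambda/N)\|x\|^2$ to each $f_j$. For mini-batches, let $f_j$ be the error on a batch.

For the parallel method, partition $\{1,\dots,N\}$ into sets $J_1,\dots,J_k$ of sizes $N_1,\dots,N_k$.

**Algorithm 2.2. *Parallel BP with Momentum.*** *Choose $x^0\in\Re^n$. Epoch $i$ has two parts.*

*(i) Parallelization. Processor $l$ starts from $z_l^{i,1}=x^i$ and $\Delta z_l^{i,1}=0$, and applies (3) to the $N_l$ examples of $J_l$ in any order.*

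*(ii) Synchronization. The results are averaged:*

$$x^{i+1}=\frac1k\sum_{l=1}^k z_l^{i,N_l+1}. \tag{4}$$

**Remark 2.2.** Mangasarian and Solodov allow the $J_l$ to overlap, with $f=\sum_l\sum_{j\in J_l}f_j$. This reduces to a partition if each example is listed in (1) once for every processor that holds it.

We say that a function $h$ has a *bounded and Lipschitz gradient along* $\{x^i\}$ if there are $L,\rho>0$ such that, for all $i$,

$$\|\nabla h(y)\|\le L\quad\text{and}\quad\|\nabla h(y)-\nabla h(x^i)\|\le L\|y-x^i\|\qquad\text{whenever }\|y-x^i\|\le\rho. \tag{5}$$

In (Mangasarian & Solodov, 1994a) the boundedness and Lipschitz hypotheses appear in the appendix (Theorem 3.1 and Remark 3.1 there). We include them in the statement.

**Theorem 2.1 (Mangasarian & Solodov).** *Let $\{x^i\}$ be produced by Algorithm 2.1 or Algorithm 2.2 with*

$$\sum_{i=0}^\infty\eta_i=\infty,\qquad\sum_{i=0}^\infty\eta_i^2<\infty,\qquad\sum_{i=0}^\infty\alpha_i\eta_i<\infty. \tag{6}$$

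*Assume that $\{f(x^i)\}$ is bounded below and that each $f_j$ satisfies (5). Then $\{f(x^i)\}$ converges, $\nabla f(x^i)\to0$, and $\nabla f$ vanishes at every accumulation point of $\{x^i\}$.*

**Remark 2.3.** Both assumptions hold when the $f_j$ are twice continuously differentiable and $\{x^i\}$ is bounded. This is the situation to which Mangasarian and Solodov apply the theorem, with or without weight decay. They also hold, with no bound on the iterates, when $f\ge0$ and the $\nabla f_j$ are bounded and Lipschitz continuous on $\Re^n$. The proof uses (5) only at minor iterates and on the segments $[x^i,x^{i+1}]$. Hence it also works if the $\nabla f_j$ are bounded and Lipschitz continuous on a convex set containing all major and minor iterates.

**Remark 2.4.** The Lipschitz hypothesis cannot be dropped, nor imposed only between pairs of iterates. Take $n=N=1$, $x^0=0$, $\alpha_i=0$ and

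$$\eta_i=\log\frac{i+2}{i+1},\qquad f(x)=1-\frac{\sin(2\pi e^x)}{2\pi e^x}\ge0.$$

Then (6) holds, but $x^i=\log(i+1)$ and $f'(x^i)=-1$ for every $i$.

It is also not enough to impose (5) on the sum $f$ alone. Keep these rates and points, and let $N=2$ and $f(x)=1+\sin x$. Choose a smooth $f_1$ such that, with $f_2=f-f_1$,

$$f_1'(x^i)=f_2'(x^i+\eta_i/2)=-1/2\quad\text{for all } i.$$

This is possible because the points involved are distinct and do not accumulate. Algorithm 2.1 with $m(j)=j$ again generates $x^i=\log(i+1)$, and $\{f(x^i)\}$ has no limit.

## 3 MATHEMATICAL APPENDIX: A DIRECT PROOF FOR PERTURBED GRADIENT METHODS

We first prove the underlying result on perturbed gradient steps, and then check that BP takes such steps.

**Theorem 3.1. Convergence Under Summable Perturbations.** *Let $f$ be continuously differentiable, and let*

$$x^{i+1}=x^i+\eta_i\big(-\nabla f(x^i)+e^i\big), \tag{7}$$

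*where $\eta_i>0$, $e^i\in\Re^n$ and*

$$\sum_{i=0}^\infty\eta_i=\infty,\qquad\sum_{i=0}^\infty\eta_i^2<\infty,\qquad\sum_{i=0}^\infty\eta_i\|e^i\|<\infty. \tag{8}$$

*If $\{f(x^i)\}$ is bounded below and $f$ satisfies (5), then the conclusions of Theorem 2.1 hold.*

**Proof.** Write $g^i=\nabla f(x^i)$, $s^i=x^{i+1}-x^i$ and $\varepsilon_i=\eta_i^2+\eta_i\|e^i\|$, so that $\sum_i\varepsilon_i<\infty$. Since $\|s^i\|\le L\eta_i+\eta_i\|e^i\|$ and $\eta_i\|e^i\|\to0$, we have $\|s^i\|^2=O(\varepsilon_i)$. In particular, $\|s^i\|\le\rho$ for large $i$. The mean value theorem and (5) then give

$$f(x^{i+1})-f(x^i)=\langle g^i,s^i\rangle+O(\|s^i\|^2)=-\eta_i\|g^i\|^2+O(\varepsilon_i). \tag{9}$$

Sum over $i$. The partial sums on the left are bounded below and the remainders are absolutely summable, so

$$\sum_{i=0}^\infty\eta_i\|g^i\|^2<\infty. \tag{10}$$

Next, expand $\|g^i+(g^{i+1}-g^i)\|^2$ and use $\|g^{i+1}-g^i\|\le L\|s^i\|$. For large $i$ this gives

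$$\big|\,\|g^{i+1}\|^2-\|g^i\|^2\,\big|\le2L\|g^i\|\,\|s^i\|+L^2\|s^i\|^2\le2L\eta_i\|g^i\|^2+O(\varepsilon_i), \tag{11}$$

where the last step uses $\|s^i\|\le\eta_i\|g^i\|+\varepsilon_i$ and $\|g^i\|\le L$.

By (10), the increments in (9) and (11) are absolutely summable. Hence $f(x^i)$ and $\|g^i\|^2$ both converge. The second limit is zero by (10), because $\sum_i\eta_i=\infty$. By continuity, $\nabla f$ vanishes at every accumulation point. ∎

**Proof of Theorem 2.1.** Algorithm 2.1 is Algorithm 2.2 with $k=1$, so we treat the latter. Choose $L$ and $\rho$ in (5) common to all the $f_j$. Then $f$ satisfies (5) with $NL$ in place of $L$.

Since $\eta_i\to0$, we have $N^2L\eta_i\le\rho$ for large $i$. Fix such an $i$ and a processor $l$, and drop both indices from $z$. By induction,

$$\|\Delta z^j\|\le(j-1)L\eta_i,\qquad\|z^j-x^i\|\le(j-1)NL\eta_i,\qquad j=1,\dots,N_l+1. \tag{12}$$

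Indeed, both norms vanish for $j=1$. If (12) holds for some $j\le N_l$, then $z^j$ is within $\rho$ of $x^i$. So (3) and (5) give $\|\Delta z^{j+1}\|\le L\eta_i+\|\Delta z^j\|\le jL\eta_i\le NL\eta_i$, and (12) follows for $j+1$.

By (3), (5) and (12), every minor step satisfies

$$\big\|\Delta z^{j+1}+\eta_i\nabla f_{m(j)}(x^i)\big\|\le\eta_iL\|z^j-x^i\|+\alpha_i\|\Delta z^j\|=O(\eta_i^2+\alpha_i\eta_i).$$

By (4), $k(x^{i+1}-x^i)$ is the sum of the $N$ minor steps of all the processors, and these use each $f_j$ once. Therefore

$$x^{i+1}=x^i-\frac{\eta_i}{k}\nabla f(x^i)+O(\eta_i^2+\alpha_i\eta_i). \tag{13}$$

The remainder is absolutely summable by (6). Call it $(\eta_i/k)e^i$ and apply Theorem 3.1 with stepsizes $\eta_i/k$. ∎

The proof is complete and does not depend on the following remarks.

**Remark 3.1.** The saving over later proofs does not come from assuming bounded gradients. For example, Li, Milzarek and Qiu (2023, Proposition 3.3) treat serial BP without momentum, allowing unbounded Lipschitz gradients and bounded rates with $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^3<\infty$. Before their crossing argument begins, they have (10) and $\sum_i\|s^i\|^2/\eta_i<\infty$. Since

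$$2\|g^i\|\,\|s^i\|\le\eta_i\|g^i\|^2+\|s^i\|^2/\eta_i,$$

the right side of (2) is summable. Thus (2) replaces the crossing argument there as well.

**Remark 3.2.** Theorem 3.1 of (Mangasarian & Solodov, 1994a) also assumes that $\{e^i\}$ is bounded, which we did not need. It further asserts that $\{x^i\}$ converges if $f$ has finitely many stationary points. That assertion is not part of Theorem 2.1, and it requires an accumulation point to exist. For $f(x)=1/(1+x^2)$, $x^0=1$ and $e^i=0$, the iterates move away from the only stationary point.

Given an accumulation point $\bar x$, the usual argument proves the assertion. For every small $\delta>0$, the compact shell $\delta\le\|x-\bar x\|\le2\delta$ contains no stationary point, so it contains $x^i$ for only finitely many $i$. The sequence visits the ball $\|x-\bar x\|<\delta$ infinitely often and $s^i\to0$, so it eventually stays in that ball. Hence $x^i\to\bar x$.
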